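# Smallest Reversals of Rank-Based Model Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine learning models are routinely compared through rank statistics, such as Bradley–Terry leaderboards, the area under the ROC curve (AUC) and Kendall's tau. Influence heuristics can show that removing a few of the $n$ data points reverses such a comparison, but they cannot certify that no small removal does. We determine, for all three statistics, whether the smallest reversing fraction of the data can be approximated to any fixed accuracy in polynomial time. For Bradley–Terry leaderboards it cannot unless P = NP: it is NP-hard to tell whether $n^{\eta}$ removals suffice or $\Omega(n)$ are needed. For the AUC it can: we find a reversal within $\varepsilon n$ of the smallest in time $n^{O(1/\varepsilon)}$, with no distributional or margin assumption. For Kendall's tau it can as well, while additive error $n^{1-\eta}$ is NP-hard. The last result also shows that Densest $k$-Subgraph is NP-hard on permutation graphs.

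## 1 Introduction

Many conclusions in machine learning rest on a rank statistic. Language models are ordered by Bradley–Terry strengths [3] fitted to pairwise votes. One classifier is preferred to another because it has the larger AUC. An automatic judge is accepted because its ranking agrees with a human ranking, as measured by Kendall's tau. Broderick et al. [4] propose to examine a conclusion by asking how few data points must be removed to reverse it.

**Example 1 (Motivation).** Huang et al. [13] report that dropping a handful of votes can change the top of widely used language model leaderboards. They select the votes by a first-order approximation and confirm the change by refitting. Suppose a maintainer runs this procedure and it finds nothing. She cannot conclude that her leaderboard is stable, since votes that matter little individually may matter a lot together. She needs a lower bound on the size of every reversal, and the bound should be close to the truth.

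Certificates of this kind have been developed for least squares [9, 15, 19]. For the three statistics above, we know of neither an efficient algorithm with such a guarantee nor a proof that none exists.

We settle this question for each of them. Let $k^*$ be the size of a smallest reversal. An *$\varepsilon$-audit* returns a reversal of size at most $k^*+\varepsilon n$. In the table, $c>0$ is an absolute constant and $\eta>0$ is any constant.

| Comparison | Time for an $\varepsilon$-audit | NP-hard task |
|---|---|---|
| Bradley–Terry | not polynomial for $\varepsilon<c$, unless P = NP | telling $k^*\le n^\eta$ from $k^*\ge cn$ (Theorem 1) |
| AUC | $n^{O(1/\varepsilon)}$ (Theorem 3) | exact complexity left open |
| Kendall's tau | $2^{\mathrm{poly}(1/\varepsilon)}n^{O(1)}$ (Theorem 4) | additive error $n^{1-\eta}$ (Theorem 5) |

No reversal has more than $n$ points. So the Bradley–Terry gap has the largest possible additive order, and its ratio has essentially the largest possible exponent.

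## 2 Related Work

Our study is related to data-dropping heuristics, provable auditing and dense subgraph problems.

Broderick et al. [4] approximate the effect of a removal by a sum of individual influences. Huang et al. [13] and Oyarhoseini et al. [17] apply influence scores to leaderboards. A successful refit bounds $k^*$ from above only, and such approximations can miss small reversals even in linear regression [12]. Gordienko et al. [10] study a different manipulation, which acts on whole datasets of a benchmark aggregated by a voting rule.

Moitra and Rohatgi [15] give exact and additive-error algorithms for a fractional version of least-squares auditing in low dimension, together with a conditional lower bound. More practical certificates appear in [9, 19]. Cong et al. [5] find smallest removals for the Kolmogorov–Smirnov test by describing a subset through its cumulative counts along one order. We use that representation in Section 5. There it must be maintained along two different orders, and the statistic is bilinear in the counts.

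Approximation schemes for dense quadratic problems [1] have error $\delta n^2$ in the objective. The grid step in Section 6.1 is of this type. Such an error does not determine a sign, and for two similar classifiers it can exceed the number of pairs on which they disagree. Our AUC algorithm instead runs a dynamic program over sets with short descriptions. That general strategy is familiar from unsplittable flow [2] and from dense subgraphs of interval graphs [16].

Densest $k$-Subgraph on classes of perfect graphs goes back to Corneil and Perl [6]. Permutation graphs are among the cases left unresolved in that line of work (see [14]), and we know of no earlier solution. Our reduction starts from the hardness of Max-Cut on these graphs [7].

## 3 Problem Formulation and Analysis

We first define the three comparisons, and then reversals and audits. Throughout, $T$ is a dataset of $n$ points and $R\subseteq T$ is the part that is kept.

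### 3.1 Three Rank-Based Comparisons

**Bradley–Terry.** Each data point is a vote $i\to j$, meaning that model $i$ beat model $j$. Let $w_{ij}$ be the number of such votes in $R$. The maximum likelihood estimate (MLE) is the vector of strengths $\pi>0$ that maximizes
$$\sum_{i,j} w_{ij}\log\frac{\pi_i}{\pi_i+\pi_j}.$$
It exists and is unique up to scaling exactly when the digraph of votes is strongly connected [8]. Two models $A$ and $B$ are designated. We call $R$ *reversed* if its MLE exists and has $\pi_B>\pi_A$. A removal that leaves the MLE undefined does not count.

**AUC.** Each point $v$ is labeled positive or negative. Classifiers $A$ and $B$ give it ranks $a(v),b(v)\in\{1,\dots,n\}$, without ties. If $R$ has positives $X$ and negatives $Y$, let
$$\Delta(X,Y)=\sum_{i\in X}\sum_{j\in Y}\big(\mathbf 1[a(i)>a(j)]-\mathbf 1[b(i)>b(j)]\big).$$
This is $|X||Y|$ times the AUC difference between $A$ and $B$ on $R$. We call $R$ *reversed* if $\Delta(X,Y)<0$.

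**Kendall's tau.** Each point has ranks $a(v),b(v)$ as above, and no label. A pair is *concordant* if the two rankings order it alike, and *discordant* otherwise. Let $K(R)$ be the number of concordant pairs in $R$ minus the number of discordant pairs. We call $R$ *reversed* if $K(R)<0$.

### 3.2 Reversals and Audits

**Definition 1.** A *reversal* is a set $S\subseteq T$ such that $T\setminus S$ is reversed. The smallest size of a reversal is $k^*$, with $k^*=\infty$ if there is none. For $0<\varepsilon<1$, an *$\varepsilon$-audit* is an algorithm that returns a reversal of size at most $k^*+\varepsilon n$ whenever a reversal exists.

If an $\varepsilon$-audit returns $S$, then no removal of fewer than $|S|-\varepsilon n$ points reverses the comparison. This is the certificate wanted in Example 1. Brute force obtains a certificate by trying all small subsets, which takes exponential time when $k^*$ is linear in $n$.

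**Example 2.** Let $i_1,i_2,i_3$ be positive and $j_1,j_2,j_3$ negative. From low to high, $A$ orders them $j_1,i_1,j_2,i_2,i_3,j_3$, and $B$ orders them $i_1,j_1,i_2,j_2,j_3,i_3$. The pairs $(i_1,j_1)$ and $(i_2,j_2)$ each add $1$ to $\Delta$, and $(i_3,j_3)$ adds $-1$. All other pairs add $0$. Thus $k^*=2$, and $\{i_1,i_2\}$ is a smallest reversal.

## 4 Hardness of Auditing Leaderboards

We first express the MLE as a flow. We then encode set splitting in a leaderboard and prove the two directions of the reduction.

### 4.1 Votes as Flows

Give the arc $i\to j$ the flow
$$f(i,j)=w_{ij}\,\frac{\pi_j}{\pi_i+\pi_j}.$$
The derivative of the log-likelihood in $\log\pi_i$ is $\sum_j f(i,j)-\sum_j f(j,i)$. So at the MLE, inflow equals outflow at every model.

### 4.2 The Construction

Let $E$ be a collection of 4-element subsets of a set $V$, with repetitions allowed. We may assume that every element lies in some set. Håstad [11] proves, for every $\delta>0$, that it is NP-hard to distinguish the following cases.

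- *Yes:* some 2-coloring of $V$ leaves no set monochromatic.
- *No:* every 2-coloring leaves at least $(1/8-\delta)|E|$ sets monochromatic.

We take $\delta=1/40$, so the fraction is $1/10$. Fix $\eta>0$ and put
$$C=10^6,\quad U=32C^2,\quad Q=2U|V|+1,\quad M=(4Q)^{\lceil 1/\eta\rceil},\quad W=CM,\quad D=M|E|.$$

The models are $A,B,H,L$, the elements of $V$, and two models $e^+,e^-$ for each $e\in E$. A *spring of weight $w$ from $i$ to $j$* consists of one further model $x$ and the arcs $i\to x$ and $x\to j$, each with $w$ votes. The dataset $T$ has three kinds of arcs.

1. **Set arcs**, with $W$ votes each. For each $e\in E$ and $v\in e$, these are
$$H\to e^+,\quad e^+\to v,\quad e^+\to B,\qquad A\to e^-,\quad v\to e^-,\quad e^-\to L.$$
2. **Springs** of weight $D$ from $H$ to $B$ and from $A$ to $L$, and of weight $10D$ from $H$ to $A$ and from $B$ to $L$.
3. **Upsets.** For each $v\in V$, the arcs $v\to H$ and $L\to v$ have $U$ votes each. The arc $L\to H$ has one vote.

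There are $Q$ upset votes, and the other arcs form an acyclic digraph. Since $W|E|=CD$, we have $M\le n=12CD+44D+Q\le 13CD$. For fixed $\eta$, this is polynomial in the input size.

The construction has a *mirror symmetry*. Reverse every vote and exchange $H\leftrightarrow L$, $A\leftrightarrow B$, $e^+\leftrightarrow e^-$ and the corresponding springs. This maps $T$ to itself, fixes each $v\in V$, and replaces strengths by their reciprocals. We always scale the MLE so that $\pi_H=h$ and $\pi_L=1/h$ for some $h>0$.

An arc other than an upset is *sound* in $R$ if $R$ keeps at least half of its votes.

**Lemma 1.** *Suppose $R\subseteq T$ has an MLE. A sound arc $i\to j$ that has $w$ votes in $T$ satisfies $\pi_j\le\pi_i$ and*
$$\frac w4\cdot\frac{\pi_j}{\pi_i}\le f(i,j)\le w\,\frac{\pi_j}{\pi_i}.$$
*If both arcs of a spring of weight $w$ from $i$ to $j$ are sound, its flow lies between $\frac w4\sqrt{\pi_j/\pi_i}$ and $w\sqrt{\pi_j/\pi_i}$.*

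*Proof.* Decompose the flow into simple directed cycles. Each cycle uses an upset, and the upsets carry total flow at most $Q$. So every arc carries flow at most $Q$.

A sound arc keeps at least $M/2\ge 2Q$ votes. Hence $\pi_j/(\pi_i+\pi_j)\le 1/2$, that is, $\pi_j\le\pi_i$. It follows that $\pi_j/(\pi_i+\pi_j)$ lies between $\pi_j/(2\pi_i)$ and $\pi_j/\pi_i$, which gives the first bounds. The two arcs of a spring carry equal flows, and multiplying their bounds gives the second. ∎

### 4.3 From Reversals to Colorings and Back

**Lemma 2.** *Suppose fewer than $D/2$ votes are removed, the MLE exists, and $\pi_B\ge\pi_A$. Color $v\in V$ low if $\pi_v\le\pi_B$ and high otherwise. Then fewer than $|E|/10$ sets are monochromatic.*

*Proof.* Suppose not. All spring arcs are sound, and fewer than $D/W=|E|/C$ set arcs are unsound. So at least $|E|/20$ monochromatic sets have only sound arcs. At least $|E|/40$ of them have the same color.

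*Case 1: they are low.* For such a set $e$, conservation at $e^+$ and Lemma 1 give
$$\frac W4\cdot\frac{\pi_{e^+}}{h}\le 5W\frac{\pi_B}{\pi_{e^+}}.$$
Thus $\pi_{e^+}\le\sqrt{20h\pi_B}$, and $f(e^+,B)\ge\frac W{18}\sqrt{\pi_B/h}$. The only way out of $B$ is its spring to $L$. Therefore
$$\frac{CD}{720}\sqrt{\pi_B/h}\le\frac{10D}{\sqrt{h\pi_B}},\qquad\text{so}\qquad \pi_B\le\frac{7200}{C}<\frac1{40}.$$
The only way into $A$ is its spring from $H$. Comparing it with the spring from $A$ to $L$ gives
$$10D\sqrt{\pi_A/h}\ge\frac{D}{4\sqrt{h\pi_A}},\qquad\text{so}\qquad \pi_A\ge\frac1{40}.$$
This contradicts $\pi_B\ge\pi_A$.

*Case 2: they are high.* Their elements satisfy $\pi_v>\pi_B\ge\pi_A$. In the mirror image of the kept data, the strengths satisfy $\pi'_v=1/\pi_v<1/\pi_A=\pi'_B$ and $\pi'_B\ge\pi'_A$. So Case 1 applies to the mirror image. ∎

**Lemma 3.** *In the Yes case there is a reversal of size $U|V|$.*

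*Proof.* Take a red–blue coloring with no monochromatic set. Remove the votes $L\to v$ for red $v$ and the votes $v\to H$ for blue $v$. Every model is still reachable from $H$ and reaches $L$, and the vote $L\to H$ remains. So the MLE exists. All set arcs and springs are intact.

The only arc leaving the set formed by $L$, the blue elements and all models $e^-$ is $L\to H$. Every cycle through $B$ visits $L$, so it uses this arc. Hence the flow through $B$ is at most $1$. In particular, the flow $\varphi$ on the spring from $H$ to $B$ satisfies
$$\tfrac D4\sqrt{\pi_B/h}\le\varphi\le1. \tag{1}$$

Let $v$ be red. Lemma 1 gives $\pi_v\le h$, so $f(v,H)\ge U/2$. All flow into $v$ comes from models $e^+$. Thus some path $H\to e_0^+\to v$ carries at least $U/(2|E|)$ on each of its two arcs. Multiplying the upper bounds of Lemma 1 for these arcs gives
$$W\sqrt{\pi_v/h}\ge \frac{U}{2|E|}.$$

Now take any $e\in E$ and a red $v\in e$. We have $f(H,e^+)\ge f(e^+,v)$, and both arcs have $W$ votes. So $\pi_{e^+}/h\ge\pi_v/\pi_{e^+}$, and
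$$\pi_{e^+}\ge\sqrt{h\pi_v}\ge\frac{hU}{2CD}.$$
Using (1) and $U=32C^2$,
$$\sum_{e\in E}f(e^+,B)\le CD\,\pi_B\cdot\frac{2CD}{hU}=\frac{D^2\pi_B}{16h}\le\varphi^2\le\varphi.$$

So the total flow into $B$ is at most $2\varphi\le 2D\sqrt{\pi_B/h}$. The flow out of $B$ is at least $\frac{10D}{4}/\sqrt{h\pi_B}$. Hence $\pi_B\ge5/4$.

The mirror image of the kept data is the dataset obtained from the coloring with red and blue exchanged. The same argument applied to it gives $\pi_A\le4/5$. ∎

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for every $\eta>0$. Given $n$ votes whose Bradley–Terry MLE ranks $A$ above $B$, it is NP-hard to distinguish $k^*\le n^\eta$ from $k^*\ge cn$.*

*Proof.* (Initial order) The full dataset is strongly connected and equals its mirror image. By uniqueness of the MLE, $\pi_v=1$ for all $v\in V$, and $\pi_A\pi_B=1$. If $\pi_B\ge\pi_A$, then $\pi_B\ge1$ and every element is low, contradicting Lemma 2. So $A$ is ranked above $B$.

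(Yes case) Lemma 3 gives $k^*\le U|V|\le M^\eta\le n^\eta$.

(No case) Lemma 2 gives $k^*\ge D/2\ge n/(26C)$. ∎

Consequently, unless P = NP, there is no polynomial-time $\varepsilon$-audit for any $\varepsilon<c$. Nor can $k^*$ be approximated in polynomial time within a factor $n^{1-\eta}$, for any $\eta>0$.

## 5 Searching for AUC Reversals

We first show that $\Delta$ can be minimized exactly over sets of small *width*. We then show that every reversed set can be replaced by a reversed set of small width that is almost as large.

### 5.1 Cumulative Vectors and Sweeps

For $Z\subseteq T$, define the cumulative vectors
$$Z_a(s)=|\{v\in Z:a(v)\le s\}|,\qquad Z_b(t)=|\{v\in Z:b(v)\le t\}|,\qquad 0\le s,t\le n.$$
Counting pairs by their positive or by their negative gives
$$\Delta(X,Y)=\sum_{i\in X}\big(Y_a(a(i))-Y_b(b(i))\big)=\sum_{j\in Y}\big(X_b(b(j))-X_a(a(j))\big). \tag{2}$$

A *sweep* is a path from $(0,0)$ to $(n,n)$ whose steps increase one coordinate by $1$. Its vertices are called *moments*. The step from $(s-1,t)$ to $(s,t)$ *$a$-reads* the point with $a(v)=s$. The step from $(s,t-1)$ to $(s,t)$ *$b$-reads* the point with $b(v)=t$. A point is *pending* while it has been read exactly once.

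**Definition 2.** A *box* consists of all points of $T$ with a given label whose ranks $(a,b)$ lie in a given product of two intervals. A set $R$ has *width at most $w$* if, at every moment of some sweep, the pending points of $R$ form a union of at most $w$ boxes.

**Example 3.** In Example 2, let the sweep alternate between $a$-reads and $b$-reads. At most two points are pending at any moment. A single point is a box, so every subset has width at most $2$.

**Lemma 4.** *A largest reversed set of width at most $w$, if there is one, can be found in time $n^{O(w)}$.*

*Proof.* Build an acyclic digraph with nodes $(s,t,Z,y,y',r)$. Here $Z$ is a union of at most $w$ boxes and consists of points pending at $(s,t)$. It records which pending points are kept. The counters $y$ and $y'$ record how many kept negatives have been $a$-read and $b$-read. The counter $r$ records how many points have been kept. There are at most $2n^4$ nonempty boxes, so there are $n^{O(w)}$ nodes.

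An edge performs one step of a sweep and reads a point $v$.

- At the first reading, the edge either discards $v$, or keeps it by adding it to $Z$ and increasing $r$.
- At the second reading, $v$ is kept exactly if $v\in Z$, and it is then taken out of $Z$.
- If $v$ is a kept negative, the edge increases $y$ or $y'$, according to the type of reading.
- If $v$ is a kept positive, the edge has length $y$ for an $a$-read and $-y'$ for a $b$-read. All other edges have length $0$.

An edge is present only if the new $Z$ is again a union of at most $w$ boxes.

Paths from $(0,0,\emptyset,0,0,0)$ to nodes with $s=t=n$ describe exactly the sets of width at most $w$. By (2), the length of a path is the value of $\Delta$ on its set. Compute shortest paths, and among the final nodes at negative distance choose one with the largest $r$. ∎

### 5.2 Trimming One Class

With one class fixed, (2) is linear in the other. The next lemma says that giving up $d$ more points earns a margin proportional to the largest remaining cost.

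**Lemma 5.** *Let $\gamma$ be an integer function on a finite set $Z_1$, sorted by increasing $\gamma$ with ties in any order. Let $Z^*\subseteq Z_1$, and let $d\ge1$ be an integer. There are a prefix $Z$ of $Z_1$ containing $\{\gamma\le0\}$ and an integer $\lambda\ge0$ such that*
$$|Z|\ge|Z^*|-d,\qquad \{\gamma<\lambda\}\subseteq Z\subseteq\{\gamma\le\lambda\},\qquad \sum_Z\gamma+d\lambda\le\sum_{Z^*}\gamma.$$

*Proof.* If $\{\gamma\le0\}$ has at least $|Z^*|-d$ elements, take it as $Z$, with $\lambda=0$.

Otherwise let $Z$ be the first $|Z^*|-d$ elements, and let $\lambda>0$ be the value of the last one. The next $d$ values are at least $\lambda$. The sum over $Z^*$ is at least the sum of the first $|Z^*|$ values. ∎

### 5.3 Existence of Reversed Sets of Small Width

**Theorem 2.** *Suppose $\Delta(X^*,Y^*)<0$. Let $1\le d\le n$ be an integer and let $q=\lfloor4n/d\rfloor+1$. There is a reversed set $X\cup Y$ of width at most $8q+6$ with $|X|\ge|X^*|-d$ and $|Y|\ge|Y^*|-d$.*

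*Proof.* **Step 1: earning a margin.** For a positive $i$, let
$$\rho(i)=Y^*_a(a(i))-Y^*_b(b(i)).$$
Apply Lemma 5 to $\rho$ on all positives, with $Z^*=X^*$ and ties broken by increasing $a$. This gives $X$ and $\lambda$.

For a negative $j$, let
$$u_j=X_a(a(j)),\qquad v_j=X_b(b(j)).$$
Apply Lemma 5 to the cost $v_j-u_j$, with $Z_1=Z^*=Y^*$. This gives $Y^0\subseteq Y^*$ and $\mu\ge0$, with $|Y^0|\ge|Y^*|-d$ and
$$v_j\le u_j+\mu\qquad\text{for all } j\in Y^0. \tag{3}$$
By (2), $\Delta(X,Y^0)+d\mu\le\Delta(X,Y^*)<-d\lambda$. So the margin $G=-\Delta(X,Y^0)$ satisfies
$$G>d(\lambda+\mu),\qquad G\ge-\Delta(X,Y^*). \tag{4}$$
The set $X$ is final. We will replace $Y^0$ by a set $Y$ at a cost smaller than $G$.

**Step 2: the sweep.** By the tie-breaking rule, $X=\{i:\rho(i)\le\lambda_{a(i)}\}$ for a nonincreasing sequence $\lambda_1,\dots,\lambda_n$ of nonnegative numbers in $\{\lambda-1,\lambda\}$. Define
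$$\psi(s)=\min\{t\ge0:Y^*_b(t)\ge Y^*_a(s)-\lambda_s\}.$$
This function is nondecreasing. For $s=1,\dots,n$, the sweep advances $t$ to $\psi(s)$ and then $a$-reads rank $s$. Finally it advances $t$ to $n$. At every moment,
$$Y^*_a(s)-Y^*_b(t)\le\lambda. \tag{5}$$

A positive $i$ is $a$-read first exactly when $b(i)>\psi(a(i))$. Since $Y^*_b(b(i)-1)=Y^*_b(b(i))$, this is equivalent to $\rho(i)\le\lambda_{a(i)}$, that is, to $i\in X$. So the pending points of $X$ always form one box: the positives with $a\le s$ and $b>t$.

At a moment $(s,t)$, write $u=X_a(s)$ and $v=X_b(t)$. The *lag* $u-v\ge0$ is the number of pending points of $X$. Let $\ell_a(j)$ and $\ell_b(j)$ be the lags when the negative $j$ is $a$-read and $b$-read.

Fix $i\in X$ and follow the quantity $Y^*_a(s)+Y^*_b(t)$, which counts readings of points of $Y^*$. By (5), it is at least $2Y^*_a(a(i))-\lambda$ when $i$ is $a$-read. It is at most $2Y^*_b(b(i))+\lambda$ when $i$ is $b$-read. So at most $2(\lambda-\rho(i))$ such readings occur while $i$ is pending. Summing over $i$ and using (4),
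$$\sum_{j\in Y^*}\big(\ell_a(j)+\ell_b(j)\big)\le2\lambda|X|-2\Delta(X,Y^*)\le2\lambda n+2G. \tag{6}$$

**Step 3: blocks and segments.** Partition $\{0,\dots,|X|\}$ into *blocks* from left to right. For the block starting at $\xi$, consider the last moment with $v\le\xi+\mu$, and call it the *defining moment*. The block ends at the value $\xi'$ of $u$ at that moment. We have $\xi'\ge\xi$, because some moment has $u=\xi$ and hence $v\le\xi$.

The *window* of a moment is the interval $[v-\mu,u]$. It meets at most two blocks. Indeed, let $[\xi,\xi']$ be the block after the first one it meets. Then $v-\mu<\xi$, so the moment is no later than the defining moment of $[\xi,\xi']$, and $u\le\xi'$.

Split each block $[\xi,\xi']$ into a *head*, a *body* and a *tip*:
$$[\xi,\ \min(\xi+\mu,\xi')-1],\qquad[\xi+\mu,\ \xi'-1],\qquad\{\xi'\}.$$
The first two may be empty. Cut the head into at most $q$ integer intervals of diameter at most $\mu/q$. Cut the body into at most $q$ integer intervals of diameter at most $(\xi'-\xi-\mu)/q$. These intervals and the tips are the *segments*. A window meets at most $4q+2$ segments.

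**Step 4: the new negatives.** For a segment $J=[\alpha,\beta]$, let $N_J$ be the set of all negatives of $T$ with $u_j\in J$, and let $F_J=\{j\in N_J:v_j\le\alpha\}$. Let $Y_J$ consist of the
$$\max\big(|Y^0\cap N_J|,\ |F_J|\big)$$
points of $N_J$ with the smallest $b$-ranks. Put $Y=\bigcup_JY_J$, so that $|Y|\ge|Y^0|$.

Since $u_j$ is monotone in $a(j)$, each $Y_J$ is a box. Since $v_j$ is monotone in $b(j)$, and by (3),
$$F_J\subseteq Y_J\subseteq\{j\in N_J:v_j\le\beta+\mu\}. \tag{7}$$

**Step 5: the width.** Fix a moment. There are three kinds of segments $J=[\alpha,\beta]$.

- If $\beta<v-\mu$, every $j\in Y_J$ has $u_j<u$, and $v_j<v$ by (7). So it has been read twice and is not pending.
- If $\alpha>u$, no point of $N_J$ has been $a$-read. Those that have been $b$-read satisfy $v_j\le v<\alpha$, so they lie in $Y_J$. Over all such segments, the pending points of $Y$ form a single box.
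- Otherwise $J$ meets the window. The pending points of the box $Y_J$ form at most two boxes.

Including the box for $X$, the width is at most $2(4q+2)+2=8q+6$.

**Step 6: the cost.** Fix a segment $J=[\alpha,\beta]$. Call the points of $(Y^0\cap N_J)\setminus Y_J$ *dropped*, and match them to distinct points of $Y_J\setminus Y^0$. If some points of $Y_J\setminus Y^0$ remain unmatched, then $Y_J=F_J$, and these points have cost $v_j-u_j\le0$.

If a dropped point $j$ is matched to $j'$, then $v_{j'}\le v_j$. So the exchange raises the cost by at most $u_j-u_{j'}\le\beta-\alpha$. We claim that
$$\beta-\alpha\le\frac{\ell_a(j)+\ell_b(j)+\mu}{q}. \tag{8}$$

This is immediate for a tip or a segment of a head. Suppose $J$ lies in the body of $[\xi,\xi']$.

- Since $u_j<\xi'$, the point $j$ is $a$-read before the defining moment. Hence $\ell_a(j)\ge u_j-(\xi+\mu)$.
- Since $j\notin F_J$, we have $v_j>\alpha\ge\xi+\mu$. So $j$ is $b$-read after the defining moment, and (3) gives $\ell_b(j)\ge\xi'-v_j\ge\xi'-u_j-\mu$.

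Adding the two bounds gives $\xi'-\xi-\mu\le\ell_a(j)+\ell_b(j)+\mu$, which proves (8).

All dropped points belong to $Y^*$. By (2), (8), (6) and (4),
$$\Delta(X,Y)\le-G+\frac{2\lambda n+2G+\mu n}{q}\le-G+\frac{4n}{dq}\,G<0.\qquad∎$$

### 5.4 The Audit

**Theorem 3.** *AUC comparisons have a deterministic $\varepsilon$-audit that runs in time $n^{O(1/\varepsilon)}$.*

*Proof.* If $n<2/\varepsilon$, use brute force. Otherw ise let $d=\lfloor\varepsilon n/2\rfloor$, so that $q=O(1/\varepsilon)$. Run Lemma 4 with $w=8q+6$ and return the complement of the set found. By Theorem 2, applied to a largest reversed set, the output has size at most $k^*+2d$. ∎

## 6 Reversing Kendall's Tau

We first give an audit and then show that its additive error cannot be reduced to $n^{1-\eta}$. We draw $v$ at $(a(v),b(v))$ in the plane.

The *marginal* of $v\in R$ is $m_R(v)=K(R)-K(R\setminus\{v\})$. We have $\sum_{v\in R}m_R(v)=2K(R)$. For $S\subseteq R$,
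$$K(R\setminus S)=K(R)-\sum_{v\in S}m_R(v)+K(S). \tag{9}$$

### 6.1 An Additive Approximation Scheme

Call a set *split* if it has two parts of equal size $x\ge1$, one entirely above and to the left of the other. A split set is reversed, since it has $K\le2\binom x2-x^2<0$.

**Lemma 6.** *Suppose $K(R)<0$. Let $1\le d\le n$ be an integer and let $t=\lfloor d^2/(16n)\rfloor$. One can remove at most $25d$ points from $R$ so that the remainder is split or has $K\le-t^2/2$.*

*Proof.* Note that $t^2\le d^2/16$. Let $r=|R|$, and recompute both rankings within $R$. Call $v$ *balanced* if $|m_R(v)|\le d/4$.

*Case 1: at least $d$ points are unbalanced.* Then $\sum_v|m_R(v)|\ge d^2/4$. If $K(R)\le-d^2/16$, remove nothing. Otherwise the positive marginals sum to $\frac12\sum_v|m_R(v)|+K(R)\ge d^2/16$.

Remove the $t$ points with the largest positive marginals, or all points with positive marginal if there are fewer. Their marginals sum to at least $(t/n)d^2/16\ge t^2$. By (9), the remainder has $K\le-t^2+t^2/2$.

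*Case 2: fewer than $d$ points are unbalanced.* Let $h=\lfloor r/2\rfloor$, and let $z$ count the points with $a,b\le h$. The quadrants $\{a\le h<b\}$ and $\{b\le h<a\}$ each contain $h-z$ points.

If $z\le12d$, keep these two quadrants, which removes at most $24d+1$ points and leaves a split set. Should the quadrants be empty, we have $r\le24d+1$, and we keep one discordant pair instead.

Suppose $z>12d$. A point $v$ is discordant with at most $a(v)+b(v)-2$ others. So a balanced point satisfies
$$a(v)+b(v)-2\ge\frac{r-1}2-\frac d8.$$
Choose three groups of $d$ balanced points:

- The first comes from the $2d$ points with $a\le2d$. Its points have $b>h-3d$.
- The second comes from the points with $2d<a,b\le h-3d$. There are at least $z-10d>2d$ of these.
- The third comes from the $2d$ points with $b\le2d$. Its points have $a>h-3d$.

Points in different groups are discordant. So the union $S$ has $K(S)\le3\binom d2-3d^2\le-\frac32d^2$. By (9),
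$$K(R\setminus S)\le\tfrac34d^2-\tfrac32d^2\le-t^2/2.\qquad∎$$

**Theorem 4.** *Kendall's tau has a deterministic $\varepsilon$-audit that runs in time $2^{\mathrm{poly}(1/\varepsilon)}n^{O(1)}$.*

*Proof.* Brute force handles $n\le\mathrm{poly}(1/\varepsilon)$. For larger $n$, let $d=\lfloor\varepsilon n/50\rfloor$, so that $t=\Theta(\varepsilon^2n)$ in Lemma 6. Let $q=\lceil11n^2/t^2\rceil=O(\varepsilon^{-4})$, where we may assume $q\le n$. We list two families of candidates and keep a largest reversed one.

For the first family, try every pair of rank thresholds. Take equally many points, as many as possible, from the upper left and lower right quadrants. This finds a largest split set.

For the second family, cut each ranking into $q$ intervals of at most $2n/q$ points, giving $q^2$ cells. In each cell, choose a multiple of $\lceil n/q^3\rceil$ and keep that many arbitrary points. There are at most $(q^3+1)^{q^2}$ choices.

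Apply Lemma 6 to a largest reversed set and call the remainder $R'$. If $R'$ is split, the first family suffices.

Otherwise round the cell counts of $R'$ down to allowed values. This loses at most $n/q$ points and changes $K$ by at most $n^2/q$. Replacing points by others from the same cells affects only pairs that share an interval in one of the rankings. There are at most $2n^2/q$ such pairs, and each changes $K$ by at most $2$. So some candidate has
$$K\le-t^2/2+5n^2/q<0.$$
It omits at most $k^*+25d+n/q\le k^*+\varepsilon n$ points. ∎

### 6.2 Hardness of Smaller Errors

Permutation graphs are the graphs formed by the discordant pairs of two rankings. By reversing one ranking, they are also the graphs formed by the concordant pairs. The rankings can be recovered from the graph in polynomial time [18]. De Figueiredo et al. [7] prove that it is NP-complete to decide whether a permutation graph has a cut with at least a given number of edges.

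The idea is to add points that adjust the linear term of (9) until (9) computes a cut.

**Theorem 5.** *For every $\eta>0$, it is NP-hard to distinguish $k^*\le k$ from $k^*>k+n^{1-\eta}$ for Kendall's tau, where $k$ is part of the input. Moreover, Densest $k$-Subgraph is NP-hard on permutation graphs.*

*Proof.* Let $(G_0,c_0)$ be a Max-Cut instance, where $G_0$ is a concordance graph on $p$ points and $1\le c_0\le p^2/4$. Let $W$ be an even integer, fixed below.

(Construction) We place four kinds of points.

1. **Items.** Place two copies of the point set, one above and to the left of the other. Replace each point by a tiny run of $W$ pairwise discordant points. This gives $N=2pW$ items, with concordance graph $G$. All degrees in $G$ are even, and they are constant on runs.
2. **Correctors.** Let $v,v'$ be consecutive items from left to right. Horizontally between them, insert $|\deg v'-\deg v|/2$ points. Put these above all items if the degree increases, and below all items if it decreases. The total number $N_1$ of items and correctors is at most $(p+1)N$.
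3. **Guards.** Let $g=3(p+1)N_1$, so that $g\ge3N_1$ and $gN\ge3N_1^2$. Add two runs of $g$ pairwise discordant points. One lies to the right of all points so far, above the items and below the upper correctors. The other lies to the left of all points so far, below the items and above the lower correctors.
4. **Ballast.** Add $z$ points, each above and to the left of everything placed before it. We choose $z$ below.

The size of a cut of $G$ is multilinear in the numbers of points taken from the runs. So the maximum cut of $G$ is $2W^2$ times that of $G_0$. It is attained by a set of $k=N/2$ items, obtained by taking opposite sides in the two copies. Put $c_1=2W^2c_0$.

(Removing items computes a cut) The other items contribute $2\deg v-(N-1)$ to the marginal of an item $v$. As $v$ moves right, the contribution of the correctors falls by $2$ at each upper corrector and rises by $2$ at each lower one. So it equals a constant minus $\deg v$. The guards contribute $2g$, and the ballast contributes $-z$.

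Thus $m_T(v)$ is $\deg v$ plus a constant. If $S$ is a set of $k$ items spanning $e(S)$ edges of $G$, then $K(S)=2e(S)-\binom k2$. By (9),
$$K(T\setminus S)=\Phi(z)-\mathrm{cut}_G(S), \tag{10}$$
where $\Phi(z)$ does not depend on $S$ and can be computed from any one $S$.

(Choosing the ballast) Take $z=0$. In $T\setminus S$, pairs of guards contribute $g^2-g(g-1)=g$. Pairs of a guard and an item contribute $gN$. Pairs of a guard and a corrector contribute $0$ in total. Therefore
$$|\Phi(0)-c_1-g-gN|\le N_1^2/2+N^2/4\le gN/3,$$
and so $0<\Phi(0)-c_1\le2gN$.

Each ballast point lowers $\Phi$ by the number of kept points placed before it, which is more than $2g$ and less than $n$. Choose the least $z$ with $\Phi(z)<c_1$. Then
$$z\le N,\qquad c_1-n\le\Phi(z)<c_1. \tag{11}$$

(Only items are worth removing) In $T$, every item has marginal at least $2g-N_1-z\ge4N_1$. Every other point has marginal at most $N_1+1$. Removing at most $k\le N_1/2$ points changes each marginal by at most $N_1/2$. So items keep positive marginals, larger than those of all other points.

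Within a budget of $k$, it therefore lowers $K$ to remove an item in place of a non-item, or to remove one more item. Hence the minimum of $K(T\setminus S)$ over $|S|\le k$ is attained by a set of $k$ items.

(The gap) If $G_0$ has a cut of size at least $c_0$, then (10) and (11) give a reversal of size exactly $k$.

Otherwise every cut of $G$ has size at most $c_1-2W^2$. So every removal of at most $k$ points leaves $K\ge2W^2-n$. Each further removal lowers $K$ by less than $n$. Provided $2W^2\ge n$, this gives
$$k^*>k+2W^2/n-1.$$
Since $W\le n=O(Wp^3)$, we have $W^2/n=\Omega(n/p^6)$. Taking $W$ to be a sufficiently large polynomial in $p$ gives $2W^2/n-1\ge n^{1-\eta}$.

Finally, $G_0$ has the required cut exactly when some $n-k$ vertices of the discordance graph of $T$ span more than $\frac12\binom{n-k}2$ edges. This proves the second claim. ∎

## 7 Conclusions

We have determined which of three common rank-based comparisons can be audited to any fixed fraction of the data in polynomial time. AUC comparisons and Kendall's tau can. Bradley–Terry leaderboards cannot, unless P = NP.

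The results have limits. Both algorithms assume rankings without ties, and their dependence on $\varepsilon$ is too large for direct practical use. The hard leaderboards contain models of very different strengths, so leaderboards with bounded strength ratios may be easier. We also leave open whether the smallest AUC reversal can be computed exactly in polynomial time.
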